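# Minority Collapse Beyond the Layer-Peeled Model: Thresholds for Deep Networks in Imbalanced Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, He, Long, and Su proved that the classifiers of minority classes merge as the imbalance ratio $R$ tends to infinity, in a surrogate that keeps only the last layer of a network. Later work located finite thresholds in such surrogates. We prove Minority Collapse for the network training problem itself, with cross-entropy loss and weight decay $\lambda$, for arbitrary data and class sizes and at the optimal rate $1/R$. For ReLU networks it holds at every stationary point and along stochastic gradient descent. When a standard architecture can fit the labels, we locate the transition at $R=\lambda^{-1+o(1)}$, whatever the depth. We also show that, beyond a finite imbalance, a ReLU network never selects a minority class. Finally, for the $m$-Layer-Peeled Model with any $m\ge2$, we prove that the minority classifiers coincide exactly at finite imbalance. The logarithm of the critical ratio is asymptotic to the largest margin attainable on the majority classes.

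## 1 Introduction

Deep classifiers are routinely trained on data in which some labels are thousands of times more common than others, and they often fail on the rare labels. The theory of this failure rests largely on simplified models, because the training problem is nonconvex and depends on the data in a complicated way.

To fix ideas, consider $K\ge3$ classes, with $n_k$ training inputs $x_{k,i}$ in class $k$ and $N=\sum_k n_k$. All inputs lie in the closed unit ball $\mathcal X\subset\mathbb R^d$. The network computes logits $f(x)=Wh(x;\vartheta)$, where $W=[w_1,\dots,w_K]^\top\in\mathbb R^{K\times p}$ holds the classifiers and the feature map $h$ is continuous in $(x,\vartheta)$. With $\theta=(W,\vartheta)$, training solves

$$\min_\theta\ \frac1N\sum_{k=1}^K\sum_{i=1}^{n_k}\mathcal L(f(x_{k,i}),k)+\frac\lambda2\|\theta\|^2. \tag{1}$$

Here $\mathcal L(z,k)=\log\sum_{k'}e^{z_{k'}}-z_k$, $\lambda>0$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A *ReLU network* of depth $L\ge2$ is the case $h(x)=\sigma(W_{L-1}\cdots\sigma(W_1x))$ and $W=W_L$, with $\sigma$ the ReLU and arbitrary widths.

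Motivated by neural collapse [2], Fang et al. [1] proposed keeping only the top $m$ layers and feeding them free vectors $g_{k,i}$. Their *$m$-Layer-Peeled Model* is

$$\begin{aligned}\min_{W_1,\dots,W_m,\;g}\quad&\frac1N\sum_{k,i}\mathcal L\big(W_m\sigma(W_{m-1}\cdots\sigma(W_1g_{k,i})),k\big)\\ \text{s.t.}\quad&\sum_{l=1}^m\|W_l\|^2\le KE_W,\qquad\sum_{k}\frac1{n_k}\sum_i\|g_{k,i}\|^2\le KE_H.\end{aligned}\tag{2}$$

Their Minority Collapse theorem concerns $m=1$, where the logits are $W_1g_{k,i}$, and assumes $p\ge K$. It is set in the *two-level case*: $K_A$ majority classes of size $n_A$ and $K_B\ge2$ minority classes of size $n_B$. It states that, at global minimizers, $w_k-w_{k'}\to0$ for minority classes $k,k'$ as $R=n_A/n_B\to\infty$.

For (1), the evidence in [1] is experimental. That paper asks about exact collapse at finite $R$, general class sizes, the case $m\ge2$, and the gap between (2) and (1). The first question has since been answered for $m=1$ [3]. This paper treats (1) itself, and (2) for every $m\ge2$.

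### 1.1 Three Findings

**Deep networks.** The first result needs no surrogate.

> **Finding 1.** Minority Collapse occurs in (1), at rate $1/R$. If the architecture can fit the labels and its features grow polynomially in the parameters, collapse sets in at $R=\lambda^{-1+o(1)}$.

Theorems 1 and 2 give nonasymptotic statements for arbitrary class sizes. One prediction of the surrogate does not carry over: in a real network, the minority classifiers can remain distinct however large $R$ is. A different exact phenomenon takes its place (Theorem 3).

> **Finding 2.** At every stationary point of a ReLU network, a sufficiently rare class has the largest logit on no input, except where all logits are zero.

**Several peeled layers.** With free features, exact collapse survives any number of nonlinear layers (Theorems 4 and 5).

> **Finding 3.** In (2) with $m\ge2$, all sufficiently rare classes have exactly the same classifier, even if their sizes differ. In the two-level case with wide layers, the critical ratio is $e^{(1+o(1))\gamma}$, where $\gamma$ is the best margin on the majority classes.

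### 1.2 Related Work

The closest results concern a linear classifier on free features. Thrampoulidis et al. [4] showed that weak regularization prevents Minority Collapse. Hong and Ling [3] found the exact threshold in the two-level case of the penalized model. Dang et al. [5] found it for nonnegative features and arbitrary class sizes, and showed that rare classes receive zero features. Theorem 4 extends this vanishing to nonlinear models of any depth. Other variants include deep linear models with squared loss [6], contrastive losses [7], and empty classes [8]. For ReLU models with several layers, even the balanced minimizers need not have the neural collapse geometry [9], so our proofs avoid computing minimizers.

Neural collapse has been established for certain end-to-end networks [10, 11]. We know of no corresponding theorem for Minority Collapse. With the features held fixed, Gao et al. [12] used a perturbation argument to explain why the output embeddings of rare words cluster, and Hasegawa and Sato [13] approximated the regularized classifiers under a reweighted loss. Lemma 1 is in the spirit of these analyses. Pinto et al. [14] observed that weight decay harms rare tokens and interpreted this through [5].

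We use several known tools: rescaling identities for ReLU networks [15, 16], comparison with a scaled separating network [17], and width reduction of Carathéodory type [18].

## 2 Derivation

This section derives the two facts on which the analysis rests. All proofs are in the Appendix.

Write $\operatorname{Avg}$ for the average over the training examples, $\operatorname{Avg}_k$ for the average over class $k$, and $\pi_k=n_k/N$. An example has label $y$, last-layer feature $h$, logits $z=Wh$, and probabilities $P=\operatorname{softmax}(z)$. Set

$$\ell=\operatorname{Avg}[\mathcal L(z,y)],\qquad\bar h_k=\operatorname{Avg}_k[h],\qquad\xi=z_y-P\cdot z,\qquad T=\operatorname{Avg}[\xi].$$

Thus $T$ is the rate at which the loss decreases when all logits are scaled up.

**Lemma 1.** *Let $k\ne k'$.*

*(a) There are weights $c\in(0,\frac12]$, one per example, such that with $C=\operatorname{Avg}[c\,hh^\top]$,*
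$$\nabla_{w_k}\ell-\nabla_{w_{k'}}\ell=C(w_k-w_{k'})-(\pi_k\bar h_k-\pi_{k'}\bar h_{k'}).$$

*(b) If $\nabla_W\ell+\mu W=0$ for some $\mu>0$, then $\sum_kw_k=0$ and*
$$(\mu I+C)(w_k-w_{k'})=\pi_k\bar h_k-\pi_{k'}\bar h_{k'},\qquad\|w_k-w_{k'}\|\le\frac{\|\pi_k\bar h_k-\pi_{k'}\bar h_{k'}\|}{\mu}.\tag{3}$$

*(c) If, in addition, the features are nonnegative, then $w_k\le\pi_k\bar h_k/\mu$ entrywise and*
$$\operatorname{Avg}_k[\xi]\le\pi_k\|\bar h_k\|^2/\mu.\tag{4}$$

Since $C$ is positive semidefinite, examples from other classes can only pull $w_k$ and $w_{k'}$ together. To use (3), we must control features that are themselves learned. For ReLU networks, this is possible with no assumption on the training set. We call $\theta$ *stationary* if zero lies in the Clarke subdifferential of (1). Every local minimizer is stationary.

**Lemma 2.** *At a stationary point of a ReLU network, $\lambda\|W_l\|^2=T\le\log K$ for every $l$. Moreover, row $j$ of $W_{L-1}$ and column $j$ of $W_L$ have equal norms for every $j$.*

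## 3 Minority Collapse in Deep Networks

We measure collapse by $\|w_k-w_{k'}\|$ and by

$$D_{kk'}=\max_{x\in\mathcal X}|f_k(x)-f_{k'}(x)|=\max_{x\in\mathcal X}\left|\log\frac{P_k(x)}{P_{k'}(x)}\right|.$$

The maximum includes test and adversarial inputs. Let $B(r)=\max\{\|h(x;\vartheta)\|:x\in\mathcal X,\ \|\vartheta\|\le r\}$.

### 3.1 Arbitrary Data

**Theorem 1.** *Take any training set and any classes $k\neq k'$.*

*(a) For any architecture, every global minimizer of (1) satisfies*
$$\|w_k-w_{k'}\|\le\frac{(\pi_k+\pi_{k'})B}{\lambda},\qquad D_{kk'}\le\frac{(\pi_k+\pi_{k'})B^2}{\lambda},\tag{5}$$
*with $B=B\big(\sqrt{2\log K/\lambda}\big)$.*

*(b) For a ReLU network, every stationary point satisfies (5) with $B^2=(\log K/\lambda)^{L-1}$.*

*(c) Train a ReLU network from any $\theta^0$ by $\theta^{t+1}=(1-\eta\lambda)\theta^t-\eta G^t$. Here $G^t$ is the backpropagated gradient, with $\sigma'(0)\in[0,1]$, of the average loss on a uniformly sampled minibatch. Put $\Omega=\max\{2\log K/\lambda,\ \max_l\|W_l^0\|^2\}$. If $0<\eta\le(\lambda+\Omega^{L-1})^{-1}$, then for all $t$,*
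$$\mathbb E\,D^t_{kk'}\le\sqrt2\,(1-\eta\lambda)^t\,\Omega^{L/2}+\frac{(\pi_k+\pi_{k'})\Omega^{L-1}}\lambda.$$

In the two-level case, the minority frequency lies between $1/(KR)$ and $1/R$. The conclusion of [1] therefore holds for (1) at rate $1/R$. The bound in (b) does not depend on the widths, the input dimension, or the sample size. Its dependence on both the frequencies and $\lambda$ is optimal.

**Proposition 1.** *Let $K=3$, $d=1$, $\lambda\le1/(10L)$, and $\pi_2=\pi_3=\pi\le\lambda^L$. Let the inputs of classes $1,2,3$ equal $(10L\lambda)^{L/2}$, $1$, and $1/2$, respectively. Every global minimizer for a ReLU network of depth $L$ has*
$$D_{23}\ge\frac{\pi}{13(10L)^L\lambda^L}.$$

In particular, $w_2\ne w_3$ however rare the two classes are.

### 3.2 The Phase Transition

The data in Proposition 1 cannot be fitted. When the data can be fitted, depth disappears from the exponent. Call the training set *$\rho$-separable* if some parameter of norm at most $\rho$ gives $f_y(x)-f_{k}(x)\ge1$ for every training example $(x,y)$ and every $k\ne y$. Such a $\rho$ exists whenever the architecture can classify the training set correctly without ties.

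**Theorem 2.** *Suppose that the training set is $\rho$-separable and $\lambda\le1$. Put $M=\log(K/\lambda)$ and $r^2=2+\rho^2M^2$. For a ReLU network, take $r^2=2+\rho^2M^{2/L}$ instead. Every global minimizer of (1) has $\|\theta\|\le r$, satisfies (5) with $B=B(r)$, and obeys*
$$\log\frac{\pi_k}{\lambda r^2}\ \le\ D_{kk'}\ \le\ \frac{(\pi_k+\pi_{k'})B(r)^2}{\lambda}\qquad(k\ne k').$$
*The training error on class $k$ is at most $\lambda r^2/\pi_k$. If the feature map is nonnegative, then also $P_k(x)\le K^{-1}\exp(\pi_kB(r)^2/\lambda)$ for all $x\in\mathcal X$.*

The function $B$ grows at most polynomially for fully connected, convolutional, and residual networks with Lipschitz activations, and for transformers with layer normalization. For these architectures, $r$ and $B(r)$ are at most polylogarithmic in $1/\lambda$, so the two bounds identify the same threshold.

**Corollary 1.** *Fix $K$, $\rho$, and an architecture for which $B$ grows at most polynomially. Let $\lambda\to0$ along $\rho$-separable training sets in which $\pi_k$ and $\pi_{k'}$ are both $\lambda^{\alpha+o(1)}$. At global minimizers:*

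*(a) If $\alpha>1$, then $\|w_k-w_{k'}\|$ and $D_{kk'}$ are at most $\lambda^{\alpha-1+o(1)}$.*

*(b) If $\alpha<1$, then $D_{kk'}\ge(1-\alpha-o(1))\log(1/\lambda)$, and the training errors on both classes tend to zero. For a ReLU network, $\|w_k-w_{k'}\|\to\infty$.*

For ReLU networks in the two-level case, $B(r)\le r^{L-1}$ places the transition between constant multiples of $\lambda^{-1}M^{-2/L}$ and $\lambda^{-1}M^{2-2/L}$.

The experiments in [1] use $1/\lambda=2000$ and report collapse of ResNet18 with $K_A=7$ at $R=3000$ and $R=5000$ on two datasets. This agreement is only suggestive, since those networks use batch normalization.

### 3.3 Exact Statements at Finite Imbalance

Call a class *isolated* if its training inputs are orthogonal to those of all other classes. This holds, for example, for distinct one-hot inputs.

**Theorem 3.** *Consider a stationary point of a ReLU network. Let $\omega>0$ satisfy $\|W_L\|\le\omega$; the choice $\omega^2=\log K/\lambda$ is always valid. Define*
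$$\pi_0=\frac{\lambda\,e^{-\sqrt2\,\omega^L}}{\sqrt2\,K\,\omega^{L-2}}.$$

*(a) If $\pi_k<\pi_0$, then for every $x\in\mathbb R^d$, either $f(x)=0$ or $f_k(x)<0<\max_{k'}f_{k'}(x)$.*

*(b) If $\theta\ne0$ and $\pi_k,\pi_{k'}\le\pi_0/2$, then $w_k,w_{k'}\neq0$ and $\cos\angle(w_k,w_{k'})\ge1-4(\pi_k+\pi_{k'})^2/\pi_0^2$.*

*(c) All isolated classes with $\pi_k<\lambda/\omega^{L-2}$ have zero training features and exactly the same classifier.*

Part (b) concerns the cosine plotted in [1] and shows that it is $1-O(R^{-2})$. In the setting of Theorem 2, we may take $\omega^2=r^2/L$. Then $\pi_0$ is at least a fixed power of $\lambda$ as $\lambda\to0$, and the threshold in (c) has the sharp order $\lambda^{1+o(1)}$.

## 4 Minority Collapse in the $m$-Layer-Peeled Model

We now turn to (2). The notation of Section 2 applies with $W=W_m$ and with $h$ the input to that layer. Put

$$U=KE_W,\qquad V=KE_H,\qquad S=(U/m)^{m/2}V^{1/2}.$$

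For $m=1$, Lemma 1 recovers the theorem of [1] with a rate. We record this for comparison only, since [3] is sharper in the two-level case.

**Proposition 2.** *If $m=1$ and $p\ge K$, every global minimizer of (2) satisfies $\|w_k-w_{k'}\|\le2K\sqrt U\,e^{\sqrt2S}(\pi_k+\pi_{k'})$.*

### 4.1 Technique: A Critical Frequency

The convex relaxation used in [1, 3] does not apply when $m\ge2$. We instead vary only the last layer and the scales of the other variables. This restricted problem is smooth, and its Lagrange multipliers are both determined by $T$.

**Lemma 3.** *Let $m\ge2$. At a global minimizer of (2), every example has $\xi\ge0$. All classes with $\pi_k<T/S$ have $g_{k,i}=0$ for every $i$, and these classes have the same classifier.*

It remains to bound $T$ from below without knowing the minimizer.

### 4.2 Exact Collapse

**Theorem 4.** *Let $m\ge2$, with arbitrary widths, class sizes, and budgets $E_W,E_H>0$. Define*
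$$\delta=\frac1K\log\frac{K}{1+(K-1)e^{-S}},\qquad\pi_*=\frac{\delta\,e^{-\sqrt2S^2/\delta}}{2KS}.$$
*At every global minimizer of (2), all classes with $\pi_k<\pi_*$ have zero features and exactly the same classifier. In the two-level case, this applies to all minority classes once $R>1/\pi_*$.*

### 4.3 Location of the Threshold

Consider the two-level case, and assume that the dimension of $g$ and all hidden widths are at least $K^2$. The *margin* of logits $z$ for label $k$ is $z_k-\max_{k'\ne k}z_{k'}$, with $k'$ ranging over all other classes.

Let $\gamma$ be the largest number for which there are weights with $\sum_l\|W_l\|^2\le U$ and inputs $g_1,\dots,g_{K_A}$ with $\sum_k\|g_k\|^2\le V$ such that each $g_k$ has margin at least $\gamma$ for label $k$. The Appendix shows that

$$\gamma=\kappa S,\qquad K_A^{-(m+1)/2}\le\kappa\le\sqrt2,\tag{6}$$

where $\kappa$ depends only on $m,K_A,K_B$.

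**Theorem 5.** *In this setting, let $m\ge2$ and $e^\gamma\ge8K^2(\gamma+1)$. There are constants $c_1,c_2>0$, depending only on $m,K_A,K_B$, such that every global minimizer of (2) has the following properties.*

*(a) If $R\ge6e^\gamma/\kappa$, then all minority features vanish and all minority classifiers coincide.*

*(b) If $1\le R\le c_1e^\gamma\gamma^{-(m-1)/2}$, then some minority vector $g_{k,i}$ is nonzero.*

*(c) If $0\le\log R\le\gamma-c_2\gamma^{(m-1)/(m+1)}$, then no two classifiers coincide.*

Thus the minority features vanish at $\log R=\gamma+O(\log\gamma)$. The whole passage from distinct classifiers to complete collapse takes place at $\log R=(1+o(1))\gamma$, where $\gamma$ is proportional to $E_W^{m/2}E_H^{1/2}$.

## 5 How Much Oversampling Is Needed?

In the two-level case, repeat each minority example $w_r$ times, where $1\le w_r\le R$. This replaces $R$ by $R/w_r$ and leaves $\rho$ unchanged. For minority classes $k\ne k'$, Theorem 2 gives

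$$D_{kk'}\le\frac{2w_rB(r)^2}{\lambda R},\qquad\text{training error on class }k\le\frac{K\lambda Rr^2}{w_r}.$$

For the architectures of Corollary 1, a rate $w_r$ of order $\lambda R$ is therefore necessary and sufficient, up to logarithmic factors, for fitting the minority classes. This is much smaller than the rate $w_r=R$ that balances the data. In the experiments of [1], full balancing never gave the best test accuracy, although our bounds do not explain that observation.

## 6 Discussion

Minority Collapse is a property of regularized cross-entropy training and does not require free features. Free features are what make the collapse exact: a rare class can then switch off its own representation without affecting other classes. Real networks can do this for isolated classes, and Proposition 1 shows that in general they need not.

Several questions remain. The threshold in Theorem 2 is determined only up to logarithmic factors, and we do not claim that $\pi_0$ or $\pi_*$ is sharp. The constant $\kappa$ is defined by a margin problem that we have not solved. Our results showing that classes stay separated concern global minimizers, and it would be useful to have them along stochastic gradient descent. Finally, the analysis does not cover momentum, batch normalization, or parameters exempt from weight decay.

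## Appendix: Proofs

Let $e_y$ be the $y$-th coordinate vector. For any logits $z$ and label $y$,

$$\|e_y-P\|\le\sqrt2,\qquad P_k\ge\frac{e^{-\sqrt2\|z\|}}K,\qquad\mathcal L(z,y)\ge\log K-\|z\|,\qquad\xi\le\log K.\tag{7}$$

The first bound is the diameter of the probability simplex. The second uses $|z_k-z_{k'}|\le\sqrt2\|z\|$. The third follows from the tangent plane of $\mathcal L$ at $z=0$. The fourth follows from $\xi=\log P_y-\sum_kP_k\log P_k$.

### A. Deep Networks

**Proof of Lemma 1.** Differentiation gives

$$\nabla_{w_k}\ell=\operatorname{Avg}[P_kh]-\pi_k\bar h_k.\tag{8}$$

Put $c=\int_0^1P_k^sP_{k'}^{1-s}\,ds$. Since $z_k-z_{k'}=\log(P_k/P_{k'})$, we have $P_k-P_{k'}=c\,(w_k-w_{k'})\cdot h$. The weighted AM–GM inequality gives $0<c\le(P_k+P_{k'})/2\le1/2$. This proves (a).

The gradients (8) sum to zero over $k$, so the hypothesis of (b) gives $\sum_kw_k=0$. Equation (3) follows from (a) and $C\succeq0$.

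For nonnegative features, (8) gives $\mu w_k\le\pi_k\bar h_k$. The logits sum to zero, so
$$P\cdot z=\frac1{2K}\sum_{k,k'}(P_k-P_{k'})(z_k-z_{k'})\ge0.$$
Hence $\operatorname{Avg}_k[\xi]\le w_k\cdot\bar h_k\le\pi_k\|\bar h_k\|^2/\mu$. ∎

**Proof of Lemma 2.** The loss $\ell$ is locally Lipschitz. Its Clarke subdifferential is the convex hull of limits of gradients at nearby points of differentiability. Since (8) is continuous in $\theta$, it gives the $W$-block of every subgradient. Thus $\nabla_W\ell+\lambda W=0$ at stationary points.

Let $Q$ be a linear map on parameter space such that $\varphi(\theta)=\frac{d}{ds}\ell(e^{sQ}\theta)|_{s=0}$ exists everywhere and is continuous. The identity $\langle G,Q\theta\rangle=\varphi(\theta)$ holds for gradients $G$, and it passes to limits and convex combinations. At a stationary point, $-\lambda\theta$ is a subgradient of $\ell$, so

$$\lambda\langle\theta,Q\theta\rangle=-\varphi(\theta).\tag{9}$$

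Multiplying $W_l$ by $e^s$ multiplies all logits by $e^s$. In this case $\varphi=-T$, and (9) gives $\lambda\|W_l\|^2=T$, which is at most $\log K$ by (7).

Multiplying row $j$ of $W_{L-1}$ by $e^s$ and column $j$ of $W_L$ by $e^{-s}$ leaves the logits unchanged. In this case $\varphi=0$, and (9) equates the two squared norms. ∎

**Proof of Theorem 1.** If $\|h\|\le B$ on $\mathcal X$, then (3) with $\mu=\lambda$ implies (5). In (a), comparison with $\theta=0$ gives $\lambda\|\theta\|^2/2\le\log K$. In (b), Lemma 2 gives $\|h\|^2\le\prod_{l<L}\|W_l\|^2\le(\log K/\lambda)^{L-1}$.

For (c), we first show by induction that $\|W_l^t\|^2\le\Omega$ for all $l$ and $t$, for every sequence of batches. Since $\sigma(u)=\sigma'(u)u$, the backpropagated gradient of one example satisfies
$$\langle G_l,W_l\rangle=-\xi,\qquad\|G_l\|\le\sqrt2\prod_{l'\ne l}\|W_{l'}\|.$$
We have $2\xi\le2\log K\le\lambda\Omega$, $\eta\Omega^{L-1}\le1$, and $\lambda\Omega\ge2$. Therefore
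$$\|W_l^{t+1}\|^2\le(1-\eta\lambda)^2\Omega+\eta\lambda(1-\eta\lambda)\Omega+2\eta^2\Omega^{L-1}\le\Omega-\eta\lambda\Omega+2\eta\le\Omega.$$

Consequently $\|h\|\le B:=\Omega^{(L-1)/2}$ throughout training. Put $\Delta_t=w_k^t-w_{k'}^t$. Lemma 1(a), applied to the batch, gives
$$\Delta_{t+1}=\big((1-\eta\lambda)I-\eta C_t\big)\Delta_t+\eta b_t.$$
Here $0\preceq C_t\preceq B^2I$, and $\|b_t\|$ is at most $B$ times the fraction of the batch in classes $k$ and $k'$. By the step-size condition, the matrix in parentheses has operator norm at most $1-\eta\lambda$. Hence
$$\mathbb E\|\Delta_{t+1}\|\le(1-\eta\lambda)\,\mathbb E\|\Delta_t\|+\eta B(\pi_k+\pi_{k'}).$$
Iterate this inequality, and use $\|\Delta_0\|\le\sqrt{2\Omega}$ and $D_{kk'}^t\le B\|\Delta_t\|$. ∎

**Proof of Proposition 1.** Put $\varepsilon=(10L\lambda)^{L/2}\le1$. Then $\pi\le\varepsilon^2$, and both $\pi$ and $\pi/\varepsilon$ are at most $1/400$.

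A chain of single neurons with all weights $\varepsilon^{-1/L}$ computes $f(x)=(x/\varepsilon)e_1$ for $x\ge0$. Its objective value is at most
$$\log(1+2/e)+2\pi(\log3+1/\varepsilon)+1/20<0.613.$$
At a global minimizer, the loss on class 1 is therefore below $0.613/0.995<0.617$. By (7) and homogeneity, $\varepsilon\|f(1)\|\ge0.48$. Lemma 2 gives $\|W\|^2\le\log3/\lambda$, so $a=h(1)$ satisfies $\|a\|^2\ge\lambda/(5\varepsilon^2)$.

Since $h(x)=xa$ for $x\geq0$, equation (3) reads
$$(\lambda I+\bar c\,aa^\top)(w_2-w_3)=\tfrac\pi2a,\qquad0\le\bar c\le\tfrac12(\varepsilon^2+2\pi)\le\tfrac32\varepsilon^2.$$
Taking the inner product with $a$ yields
$$f_2(1)-f_3(1)=\frac{\pi/2}{\lambda/\|a\|^2+\bar c}\ge\frac{\pi}{13\varepsilon^2}.\qquad∎$$

**Proof of Theorem 2 and Corollary 1.** Note that $M>1$. Multiply the last layer of the separating network by $M$. For a ReLU network, multiply every layer by $M^{1/L}$ instead. The resulting loss is at most $Ke^{-M}=\lambda$, so the objective is at most $\lambda r^2/2$. Every global minimizer thus has $\|\theta\|\le r$ and $\ell\le\lambda r^2/2$. The first bound and (3) give (5) with $B=B(r)$.

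By the second bound, the average loss on class $k$ is at most $\beta=\lambda r^2/(2\pi_k)$. A misclassified or tied example has loss at least $\log2>1/2$, so the training error is at most $2\beta$.

The lower bound on $D_{kk'}$ is trivial if $\beta>1/2$. Otherwise, every example of class $k$ has loss at least $\log(1+e^{-D_{kk'}})$. Hence $e^{-D_{kk'}}\le e^\beta-1\le2\beta$, as required.

For a nonnegative feature map, Lemma 1(c) gives $f_k(x)\le\pi_kB(r)^2/\lambda$. The logits sum to zero, so $\sum_{k'}e^{f_{k'}(x)}\ge K$. This gives the bound on $P_k$.

The corollary follows because $r$ and $B(r)$ are bounded by powers of $M$. For its last assertion, $\|w_k-w_{k'}\|\ge D_{kk'}/r^{L-1}$, which is eventually at least a positive multiple of $M^{1/L}$. ∎

**Proof of Theorem 3.** Let $v_j$ be the norm of column $j$ of $W$. By Lemma 2, every layer has norm at most $\omega$, and $0\le h_j(x)\le v_j\omega^{L-2}\|x\|$.

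Stationarity in $W$ and (7) give
$$\lambda v_j=\|\operatorname{Avg}[(e_y-P)h_j]\|\le\sqrt2\operatorname{Avg}[h_j].$$
On the training set, $P_k\ge e^{-\sqrt2\omega^L}/K$. Therefore

$$\lambda w_{kj}=\pi_k\operatorname{Avg}_k[h_j]-\operatorname{Avg}[P_kh_j]\le v_j\omega^{L-2}(\pi_k-\pi_0).\tag{10}$$

(a) By (10), $w_k\le0$, and $w_{kj}<0$ whenever $v_j>0$. If $f(x)\ne0$, then some $j$ has both $v_j>0$ and $h_j(x)>0$. Thus $f_k(x)<0$. Since the logits sum to zero, another logit is positive.

(b) By (10), both classifiers are entrywise nonpositive and have norm at least $\omega^{L-2}\pi_0\|W\|/(2\lambda)$. This is positive because $\theta\neq0$ and all layers have equal norms. By (3),
$$\|w_k-w_{k'}\|\le(\pi_k+\pi_{k'})\,\omega^{L-2}\|W\|/\lambda.$$
The sine of the angle is at most $\|w_k-w_{k'}\|/\|w_k\|\le2(\pi_k+\pi_{k'})/\pi_0$. The cosine is nonnegative, so it is at least one minus the squared sine.

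(c) Let $\Pi$ be the orthogonal projection onto the span of the inputs of an isolated class $k$. Replacing $W_1$ by $W_1e^{s\Pi}$ multiplies the logits of the examples in that class by $e^s$ and fixes all other training logits. By (9) and (4),
$$\lambda\|W_1\Pi\|^2=\pi_k\operatorname{Avg}_k[\xi]\le\frac{\pi_k^2\|\bar h_k\|^2}\lambda\le\frac{\pi_k^2\omega^{2L-4}}\lambda\|W_1\Pi\|^2.$$
If $\pi_k<\lambda/\omega^{L-2}$, this forces $W_1\Pi=0$. The features of class $k$ vanish, and (3) equates the classifiers of any two such classes. ∎

### B. Layer-Peeled Models

Label the classes so that class 1 is the largest. Then $\pi_1\ge1/K$.

**Proof of Proposition 2.** We use a spare feature direction, as in [19]. Center the rows of $W$ and project the features onto the resulting row space. This preserves feasibility, the probabilities, and $T$. Since $p\ge K$, there is a unit vector $u$ orthogonal to that space.

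Scale the weights and features by $\sqrt{1-\varepsilon}$. Add $\sqrt{\varepsilon U}\,e_1u^\top$ to the weights and $\sqrt{\varepsilon V}\,u$ to the features of class 1. The result is feasible and has logits $(1-\varepsilon)z+\varepsilon S\,\mathbf 1\{y=1\}e_1$. Optimality at $\varepsilon=0$ gives
$$T\ge S\pi_1\operatorname{Avg}_1[1-P_1]\ge\frac{Se^{-\sqrt2S}}{2K}.$$
The second step uses $1-P_1\ge e^{-\sqrt2\|z\|}/2$, $\operatorname{Avg}_1\|z\|\le S$, and Jensen's inequality.

At the original minimizer, $\nabla_W\ell+\mu W=0$ for some $\mu\ge0$, and $T=\mu\|W\|^2\le\mu U$. Now apply (3) with $\|\bar h_k\|\le\sqrt V$. ∎

**Proof of Lemma 3.** Spend both budgets on a single chain of neurons for class 1, with equal weights in all layers, and give the other classes zero inputs. Class 1 then has logits $Se_1$. Every global minimizer therefore satisfies

$$\ell\le\log K-\delta,\tag{11}$$

with $\delta>0$ as in Theorem 4. In particular, $W\ne0$ and some $g_{k,i}\ne0$.

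Now vary $W$ freely, and multiply each other layer and each $g_{k,i}$ by its own positive scalar. By homogeneity, the objective is smooth in these variables. The two constraints have nonzero gradients in disjoint sets of variables. The KKT conditions thus give $\mu,\nu\ge0$ with

$$\nabla_W\ell+\mu W=0,\qquad\mu\|W_l\|^2=T\quad(1\le l\le m),\qquad\nu\|g_{k,i}\|^2=\pi_k\xi_{k,i}.\tag{12}$$

In particular, $\xi_{k,i}\ge0$.

Suppose that $\pi_k<T/S$. Then $T>0$, so $\mu,\nu>0$ and both constraints are active. It follows that $\|W_l\|^2=U/m$, $\mu=mT/U$, and $\nu=T/V$. By (12) and (4),
$$\nu\operatorname{Avg}_k\|g\|^2\le\frac{\pi_k^2\|\bar h_k\|^2}\mu\le\frac{\pi_k^2(U/m)^{m-1}}\mu\operatorname{Avg}_k\|g\|^2=\Big(\frac{\pi_kS}T\Big)^2\nu\operatorname{Avg}_k\|g\|^2.$$
Hence $g_{k,i}=0$ for all $i$, and $\bar h_k=0$. Equation (3) equates the classifiers of all such classes. ∎

**Proof of Theorem 4.** Let $v$ be the vector of column norms of $W$, and put $u=v\cdot h$ for each example. Since $h\ge0$, the triangle and AM–GM inequalities give
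$$\|z\|\le u\le\|W\|\|h\|\le(U/m)^{m/2}\|g\|.$$
Thus $\operatorname{Avg}_k[u]\le S$ and $\operatorname{Avg}[u^2]\le S^2$. By (7) and (11), $\operatorname{Avg}[u]\ge\delta$.

Apply (7), and then Jensen's inequality with the examples reweighted in proportion to $u$:
$$\operatorname{Avg}[P_ku]\ge\frac1K\operatorname{Avg}\big[ue^{-\sqrt2u}\big]\ge\frac{\operatorname{Avg}[u]}K\exp\Big(-\sqrt2\,\frac{\operatorname{Avg}[u^2]}{\operatorname{Avg}[u]}\Big)\ge2\pi_*S.$$
On the other hand, (8) and (12) give
$$\operatorname{Avg}[P_ku]-\pi_k\operatorname{Avg}_k[u]=-\mu\,w_k\cdot v\le\mu\|W\|^2=T.$$
If $\pi_k<\pi_*$, then $T\ge(2\pi_*-\pi_k)S>\pi_kS$, and Lemma 3 applies. ∎

The proof of Theorem 5 needs spare neurons. The following variant of the width reduction in [18] supplies them.

**Lemma 4.** *Given a ReLU network and $n$ inputs, the same $n$ outputs can be produced with input dimension at most $n$ and hidden widths at most $n^2$. This can be done without changing the input norms or increasing $\sum_l\|W_l\|^2$.*

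**Proof.** Restrict the first layer to the span of the inputs. Then treat the hidden layers one at a time.

For neuron $j$ of the current layer, let $a_j\in\mathbb R^n$ be its activations and $o_j$ its outgoing weights. The next layer receives $Y=\sum_jo_ja_j^\top$. Projecting each $o_j$ onto the column space of $Y$ preserves $Y$ and increases no norm. The matrices $o_ja_j^\top$ now lie in a space of dimension at most $n^2$.

Let $b_j$ be the sum of the squared incoming and outgoing weights of neuron $j$. Consider the linear program
$$\min\Big\{\sum_jb_js_j:\ s\ge0,\ \sum_js_jo_ja_j^\top=Y\Big\}.$$
It is feasible at $s=\mathbf 1$ and bounded below. It therefore has an optimal basic solution, with at most $n^2$ nonzero entries. Multiply the incoming and outgoing weights of neuron $j$ by $\sqrt{s_j}$, and delete the neurons with $s_j=0$. This preserves $Y$ and the other widths, and it does not increase the total squared norm. ∎

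**Proof of (6) and Theorem 5.** By Lemma 4, $\gamma$ is attained with widths at most $K_A^2$, so it does not depend on the given widths. Homogeneity then gives $\gamma=\kappa S$. Margins are at most $\sqrt2\|z\|\le\sqrt2S$. Splitting the budgets equally among $K_A$ disjoint chains gives margin $K_A^{-(m+1)/2}S$. This proves (6).

Write $\pi_A$ and $\pi_B=\pi_A/R$ for the two class frequencies. The hypothesis on $\gamma$ implies $\gamma>1$.

*Part (a).* Compare the minimizer with a network attaining $\gamma$ whose minority inputs are zero. Since $R\ge e^\gamma$,
$$\ell\le K_A\pi_AKe^{-\gamma}+K_B\pi_B\log K\le K^2\pi_Ae^{-\gamma}.$$

Let $q$ denote the margin of an example at the minimizer, and let $q_+=\max(q,0)$. We claim that some majority class $k$ has $\operatorname{Avg}_k[q_+]\le\gamma$. If not, put $s_k=\operatorname{Avg}_k\|g\|$. Each majority class then has $s_k>0$ and contains an example with $g\neq0$ and $q/\|g\|>\gamma/s_k$. Rescale that input to norm $s_k$. The resulting $K_A$ inputs have margins greater than $\gamma$, and $\sum_ks_k^2\le V$. This contradicts the definition of $\gamma$.

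Fix such a class, and let $\beta$ be the fraction of its examples with $q<2$. Each of these has loss greater than $\log(1+e^{-2})>1/8$, so
$$\beta\le8\ell/\pi_A\le8K^2e^{-\gamma}\le1/(\gamma+1).$$
The remaining examples of the class have mean margin at most $\gamma/(1-\beta)\le\gamma+1$. Each of them satisfies $\xi\ge q(1-P_y)\ge qe^{-q}/2$.

The function $qe^{-q}$ is convex and decreasing on $[2,\infty)$, and all other examples have $\xi\ge0$ by Lemma 3. Jensen's inequality gives
$$T\ge\tfrac12\pi_A(1-\beta)(\gamma+1)e^{-\gamma-1}\ge\frac{\pi_A\gamma e^{-\gamma}}{2e}.$$
Hence $T/S\ge\pi_A\kappa e^{-\gamma}/(2e)>\pi_B$, because $2e<6$. Lemma 3 proves (a).

*A competitor for (b) and (c).* Let $0<\varepsilon\le1$. Take a network attaining $\gamma$ with widths at most $K_A^2$, and scale its weights and inputs by $\sqrt{1-\varepsilon}$. Its margin is at least
$$\gamma(1-\varepsilon)^{(m+1)/2}\ge\gamma-(m+1)\varepsilon\gamma/2.$$

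Since $K_A^2+K_B\le K^2$, each minority class can be given its own input coordinate and chain of neurons. Use weights $\sqrt{\varepsilon U/(mK_B)}$ and input norm $\sqrt{\varepsilon V/K_B}$. The combined network is feasible. Minority class $k$ has logits $te_k$, where
$$t=\frac\gamma\kappa\Big(\frac\varepsilon{K_B}\Big)^{(m+1)/2}.$$
Every global minimizer therefore satisfies

$$\frac\ell{\pi_B}\le K^2R\,e^{-\gamma+(m+1)\varepsilon\gamma/2}+K_B\log\big(1+(K-1)e^{-t}\big).\tag{13}$$

*Part (b).* Take $\varepsilon=2/((m+1)\gamma)$. Then $\min(t,1)\ge c_0\gamma^{-(m-1)/2}$ for some $c_0=c_0(m,K_A,K_B)>0$. Also,
$$\log K-\log\big(1+(K-1)e^{-t}\big)\ge(1-1/K)(1-e^{-t})\ge\tfrac13\min(t,1).$$
With $c_1=c_0/(3eK^2)$ and $K_B\ge2$, inequality (13) gives $\ell<K_B\pi_B\log K$. If all minority inputs were zero, they alone would contribute $K_B\pi_B\log K$ to $\ell$. This proves (b).

*Part (c).* Take
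$$t=\log(4K^2),\qquad\varepsilon=K_B(\kappa t/\gamma)^{2/(m+1)},\qquad c_2=t+\tfrac{m+1}2K_B(\kappa t)^{2/(m+1)}.$$
The hypothesis gives $0\le\log R\le\gamma-(m+1)\varepsilon\gamma/2-t$. In particular, $\varepsilon<1$. Both terms in (13) are then at most $K^2e^{-t}=1/4$, so every class has average loss at most $\ell/\pi_B\le1/2$.

If $w_k=w_{k'}$ for some $k\ne k'$, then $P_k\le1/2$ on every example. The average loss on class $k$ would be at least $\log2>1/2$, a contradiction. ∎
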